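# One estimate yields differentiability through regular contact when limbs are decoupled

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Pace and Burden's theorem that admissible trajectories of mechanical systems with decoupled limbs have continuously differentiable outcomes away from impact times. The proof never considers the order of the impacts. We make explicit two provisos without which the statement is false: each impact is either a rebound or locally plastic, and limbs that start in sustained contact are perturbed within that contact.

## 1 Introduction

When several limbs of a robot touch down at once, a small change of initial state can make them land in any order. Pace and Burden [PB16, Thm. 1] found that if the limbs interact only through a body, and their forces on it add, then the outcome of an admissible trajectory is nevertheless continuously differentiable away from impact times.

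This paper derives their theorem from one observation. Delaying the impact of limb $j$ by a time $\theta_j$ changes the body's velocity, to first order, by $\theta_j$ times the drop in that limb's contribution to the body's acceleration. These contributions add, so they can be integrated one limb at a time, whichever limb lands first.

We work under the four assumptions of [PB16] and the two provisos in the abstract. Both provisos hold automatically if, for example, the motion starts out of contact and the coefficients of restitution are constant. The original proof does not reach the cases they exclude, since it starts in the unconstrained mode and takes nearby trajectories to undergo the nominal events in some order. Sec. 5.2 shows that neither proviso can be dropped.

### 1.1 Organization

Sec. 2 recalls the model and Sec. 3 the hypotheses. Sec. 4 states the theorem and outlines the argument, and Sec. 5 examines the role of the hypotheses. The full proof is in Sec. 6.

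### 1.2 Relation to prior work

The theorem, the form of the derivative, and the remark that liftoff has no first-order effect are due to [PB16]. The proof there rests on piecewise differentiability of the flow [PB17, Thm. 1], which in turn uses Ballard's continuity theorem [Bal00, Thm. 20]. It forms a product of saltation matrices for each ordering of the events, as in [BSKR16], and shows by block-matrix algebra that the products agree. Later work [CRB22] computes piecewise derivatives efficiently for a class of discontinuous vector fields.

We use none of these results, only calculus and the basic theory of ordinary differential equations. Comparing two trajectories over the interval between their impact times is the classical way to linearize a single event [AG58], [KPZJ24, Sec. III-B]. Adding the first-order effects of shifted switching times is familiar from needle variations and bang-bang control; see e.g. [OHT+17]. Our contribution is to make this comparison for all limbs at once, between two *arbitrary* nearby trajectories. Continuity, differentiability, and continuity of the derivative then follow from the same estimate.

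## 2 Mechanical systems with unilateral constraints

Let the configuration $q\in Q=\mathbb R^d$ be subject to constraints $a_j(q)\ge0$, $j=1,\dots,n$, and let $TA$ be the set of states $x=(q,\dot q)$ that satisfy them. With mass matrix $M$, effort $f$, Coriolis matrix $c$ and contact forces $\mu$, the motion obeys

$$
M\ddot q=f+c\,\dot q+Da^\top\mu,\qquad \mu_j\ge0,\quad \mu_ja_j=0, \tag{1a}
$$

$$
\dot q^+=\Delta_J(q,\dot q^-)\quad\text{at impacts}. \tag{1b}
$$

Here $J=\{j:a_j(q)=0\}$ is the *contact mode*, or set of *active* constraints. While the mode is constant, its contact forces are those that make $\ddot a_j=0$ for $j\in J$. The reset $\Delta_J$ applies normal impulses that multiply each incoming constraint velocity by $-\gamma_j$, where $\gamma_j\ge0$ is the coefficient of restitution. For these objects to be defined, we take $M$ to be $C^1$ and positive definite, and $a_j$ to be $C^2$ with $Da_j\neq0$ on its zero set.

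Trajectories are left-continuous, so $x(s)$ is the state before an impact at time $s$ and $x(s^+)$ is the state after it.

**Definition 1 (activation and deactivation).** A constraint that is active at time $s$ *activates* at $s$ if it was inactive just before, and *deactivates* at $s$ if it is inactive just after. An impact at time $0$ also counts as an activation.

## 3 Assumptions

Assumptions 1–4 are those of [PB16].

### 3.1 Existence and uniqueness

**Assumption 1 (flow).** There is a map $\phi:\mathcal F\to TA$, defined on a relatively open set $\mathcal F\subset[0,\infty)\times TA$ containing $\{0\}\times TA$, such that for $(t,z)\in\mathcal F$ the curve $\phi(\cdot,z)$ is the only trajectory on $[0,t]$ starting at $z$.

### 3.2 Differentiable data

**Assumption 2 (differentiable data).** The vector field of each contact mode and each reset map are $C^1$ on open subsets of the state space containing the states where they apply.

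### 3.3 Decoupled limbs

**Assumption 3 (decoupling).** The state splits into a body state $x_0$ and limb states $x_1,\dots,x_n$, with $x_j=(q_j,\dot q_j)$, so that:

1. $M=\operatorname{diag}(M_0(q_0),\dots,M_n(q_n))$;
2. for $j\ge1$, we have $a_j=a_j(q_j)$, $\gamma_j=\gamma_j(x_j)$ and $f_j=f_j(x_0,x_j)$;
3. $f_0=g_0(x_0)+\sum_{j\ge1}g_j(x_0,x_j)$.

Write $h_j=a_j(q_j)$ for the height of limb $j$ and $w_j=Da_j(q_j)\dot q_j$ for its normal velocity. In first-order form, (1) becomes

$$
\begin{aligned}
\dot x_0&=G_0(x_0)+\sum_{j\ge1}G_j(x_0,x_j),\\
\dot x_j&=V_j(x_0,x_j)+\mu_jN_j(x_j),\\
x_j^+&=R_j(x_j)\quad\text{when }h_j=0>w_j,
\end{aligned}\tag{2}
$$

where $N_j=(0,M_j^{-1}Da_j^\top)$. The body state never jumps. Near $h_j=0$,

$$
\dot h_j=w_j,\qquad \dot w_j=\kappa_j\,(\mu_j-\lambda_j), \tag{3}
$$

where $\kappa_j=Da_jM_j^{-1}Da_j^\top>0$ and $\lambda_j(x_0,x_j)$ is the force needed to sustain contact.

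The maps $G_j,V_j,N_j,R_j,\lambda_j$ are $C^1$. For $\lambda_j$, note that $\lambda_jN_j$ is the difference between the vector fields of two modes. For the $G_j$, normalize $G_j(x_0,0)=0$ for $j\ge1$ and set the other limb states to zero in (2).

**Definition 2 (grounded limbs).** Limb $j$ is *grounded* if $h_j=w_j=0$; it may still slide. We write $\Sigma(z)$ for the set of states in $TA$ at which every limb grounded at $z$ is grounded.

If no limb is grounded at $z$, then $\Sigma(z)=TA$. In general $\Sigma(z)$ is a $C^1$ manifold with corners, because the functions $h_j,w_j$ that cut it out have independent differentials.

**Definition 3 (rebounds and plastic impacts).** An impact of limb $j$ is a *rebound* if $\gamma_j>0$ at the incoming state. It is *locally plastic* if $\gamma_j=0$ at that and all nearby incoming states.

### 3.4 Admissible activation and deactivation

**Assumption 4 (admissibility).** For every $(t,z)\in\mathcal F$, the trajectory from $z$ has finitely many activations and deactivations on $[0,t]$. At each activation the constraint velocity is negative. At each deactivation the outgoing constraint velocity or acceleration is positive, or the contact force has negative rate of change.

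Our proof needs only the following property of a single trajectory. Here $\dot\lambda_j$ denotes the derivative of $\lambda_j$ along (2) with $\mu_j=\max(\lambda_j,0)$, which is a continuous function of the state.

**Definition 4 (regular trajectory).** A trajectory $\bar x$ is *regular* on $[0,t]$ if it has finitely many activations and deactivations there, the constraint velocity is negative at each activation, and whenever $s\in[0,t]$ and limb $j$ is grounded at $\bar x(s^+)$, one of the following holds:

- **(a)** $\lambda_j\ge0$ at all states near $\bar x(s^+)$ at which limb $j$ is grounded;
- **(b)** $\lambda_j<0$ at $\bar x(s^+)$;
- **(c)** $\lambda_j=0$ and $\dot\lambda_j<0$ at $\bar x(s^+)$, and also at each state obtained from it by undoing impacts of other limbs at time $s$.

The three cases describe sustained contact, immediate release, and transversal liftoff.

## 4 Differentiability through contact

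**Theorem 1 (differentiability through contact).** *Suppose Assumptions 1–4 hold, and let $(t,z)\in\mathcal F$. Suppose that $t$ is not an activation time of the trajectory from $z$, and that each of its impacts on $[0,t]$ is a rebound or locally plastic. Then $\phi$ is continuously differentiable on a neighborhood of $(t,z)$ in $[0,\infty)\times\Sigma(z)$.*

*The conclusion still holds if Assumption 4 is replaced by regularity of this one trajectory on $[0,t]$.*

**Remark 1 (proof sketch).** Take two nearby trajectories that differ by $e$ on entering a short time window in which several limbs land. To first order, the delay between their impacts of limb $j$ is

$$\theta_j=-Dh_j\,e_j/w_j .$$

The term $G_j$ in (2) differs appreciably between the trajectories only during this delay, when one has approximately the pre-impact value $G_j^-$ and the other the post-impact value $G_j^+$. So the body states leave the window differing, to first order, by

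$$e_0+\sum_j\theta_j(G_j^--G_j^+),$$

which is linear in $e$. Each limb state is affected to first order only by its own impact. Since the error is uniform over pairs of trajectories, the derivative is continuous. Sec. 6 gives the complete argument.

## 5 Discussion

### 5.1 Decoupled limbs

Additivity is what removes the ordering. A term in the body force that depended jointly on the velocities of two limbs could take four values in the window. Its integral would generally involve the minimum of the two impact times, which is not a differentiable function of them.

### 5.2 The two provisos

Consider one limb, a ball with $\ddot q_1=-1+\mu_1$ and $q_1\ge0$, that does not interact with the body.

- Let $\gamma\equiv1$, start the ball at rest on the floor, and allow perturbations in all of $TA$. A ball released from any positive height bounces forever.
- Let $\gamma\in[0,1]$ be a smooth function of impact speed that equals $1$ at speeds up to $1/2$ and vanishes only at speed $1$. A ball dropped from height $1/2$ lands at time $1$ and stays down. From any other nearby height it bounces forever.

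Both systems satisfy Assumptions 1–4. In both, the nominal acceleration at $t=2$ is $0$, while the acceleration is $-1$ at arbitrarily close points of $\mathcal F$. Thus $\phi$ is not $C^1$ there. The first example shows that $\Sigma(z)$ cannot in general be replaced by $TA$. The second shows that the hypothesis on impacts cannot be omitted.

### 5.3 Liftoff

Because Assumption 4 constrains every trajectory, it forces case (a) at every grounded state (Step 1 below). Taken literally, it therefore rules out liftoff from sustained contact, which [PB16] clearly means to allow. The last sentence of Theorem 1 covers transversal liftoff, including liftoff simultaneous with impacts.

Admissibility of the one trajectory could not replace regularity there. Take $\ddot q_0=0$, $\ddot q_1=q_0+\mu_1$, $q_1\ge0$ and $\gamma=0$, with $q_0\equiv\varepsilon$ and $(q_1,\dot q_1)(0)=(1,-1)$. These trajectories are admissible for small $\varepsilon$, but $q_1(2)=\tfrac12\max(\varepsilon,0)+O(\varepsilon^2)$.

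## 6 Appendix: Proof of Theorem 1 (differentiability through contact)

Let $\bar x=\phi(\cdot,z)$.

**1. Assumption 4 implies regularity.** It suffices to show that $\lambda_j\ge0$ at every $p\in TA$ at which limb $j$ is grounded. Suppose $\lambda_j(p)<0$. As $\lambda_j$ does not involve the other limbs, we may assume they are off their constraints.

Let $p(u)$ solve (2) with $\mu=0$ and $p(0)=p$. By (3), $h_j(p(u))>0$ for small $u\ne0$. So for small $\eta>0$, the trajectory from $p(-\eta)$ activates constraint $j$ at time $\eta$ with $w_j=0$. Since $\mathcal F$ is open, it contains $(2\eta,p(-\eta))$ for small $\eta$, contradicting Assumption 4.

From now on we use only the regularity of $\bar x$.

*Notation.* Let $0=s_0<\dots<s_k=t$ consist of $0$, $t$, and the activation and deactivation times of $\bar x$ between them. Surround each such time $s$ by a *window*

$$W=[s_-,s+\delta],\qquad s_-=\max(s-\delta,0).$$

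We consider trajectories starting in a neighborhood $U$ of $z$ in $\Sigma(z)$. A quantity is $o(1)$ if it can be made uniformly as small as we like by taking $\delta$ small enough, and then $U$ small enough depending on $\delta$. Constants in $O(\cdot)$ depend on neither.

We proceed through the windows by induction, with the following hypothesis.

> **(H)** For fixed small $\delta$, $x(s_-)\to\bar x(s_-)$ as $x(0)\to z$, and every limb grounded at $\bar x(s)$ is grounded at $x(s_-)$.

For $s=0$ this follows from the definition of $\Sigma(z)$.

**2. Motion in a window.** Let $K$ be the set of limbs that undergo impact at time $s$ along $\bar x$. We construct a continuation of $x$ through $W$ and check that it obeys (1). By uniqueness, it is then the trajectory.

A limb $j\in K$ moves with $\mu_j=0$ until the first time $\tau_j$ at which $h_j=0$, and is then reset. After that reset, or throughout $W$ if $j\notin K$, we set

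$$
\mu_j=\begin{cases}
\lambda_j&\text{if limb $j$ is grounded at $\bar x(s^+)$, in case (a)},\\
\max(\lambda_j,0)&\text{if limb $j$ is grounded at $\bar x(s^+)$, in case (c)},\\
0&\text{otherwise.}
\end{cases}
$$

These vector fields are locally Lipschitz, $W$ has length at most $2\delta$, and each limb is reset at most once, by a continuous map of its own state. So the curve exists on $W$, and

$$
x_j(u)=\begin{cases}\bar x_j(s^+)+o(1)&\text{if $j\in K$ and limb $j$ has been reset},\\ \bar x_j(s)+o(1)&\text{otherwise, including } j=0.\end{cases}\tag{4}
$$

For $j\in K$, put $\bar w_j=w_j(\bar x(s))<0$. By (H), the height starts at $(s-s_-)|\bar w_j|+o(\delta)$. It changes at rate $\bar w_j+o(1)$, so the impact does occur, at $\tau_j=s+o(\delta)$.

It remains to check the constraints after the reset, or throughout $W$ if $j\notin K$. A limb that is not grounded at $\bar x(s^+)$ has $h_j>0$ or $w_j>0$ there, so by (4) it stays clear of its constraint. Every other limb begins this phase grounded, by (H) or because its impact is locally plastic. Now apply (3):

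- In case (a), the limb stays grounded, and $\mu_j\ge0$.
- In case (b), $\dot w_j>0$, so the limb leaves and does not return in $W$.
- In case (c), (4) keeps the state close to the states listed in (c), so $\lambda_j$ is continuous and strictly decreasing in time. The limb stays grounded while $\lambda_j\ge0$. Afterwards $\mu_j=0$ and $\dot w_j>0$.

Thus the curve obeys (1).

**3. The estimate.** Let $x,y$ be two such trajectories, and put $\xi=y-x$ and $e=\xi(s_-)$. For $j\in K$, call their impact times $\tau_j$ and $\tau_j+\theta_j$. Let $I_j$ be the interval, of length $|\theta_j|$, on which exactly one of them has had limb $j$ reset. For $j\notin K$, put $\theta_j=0$ and $I_j=\emptyset$. Define

$$
m=\sup_W|\xi_0|+\sum_{j\ge1}\Big(|\theta_j|+\sup_{W\setminus I_j}|\xi_j|\Big).
$$

Off $I_j$, both trajectories evaluate $G_j$ and the vector field of limb $j$ by the same Lipschitz formulas, at arguments $O(m)$ apart. These differences integrate to $O(\delta m)=o(m)$, as does the difference in $G_0$. In particular,

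$$
\xi_j=e_j+o(m)\quad\text{before $I_j$ if $j\in K$, and on all of $W$ for the other limbs.}\tag{5}
$$

For $j\in K$, let $v_j^-,G_j^-$ be the values of the limb's pre-impact vector field and of $G_j$ at $\bar x(s)$. Let $v_j^+,G_j^+$ be the corresponding post-impact values at $\bar x(s^+)$. By (4), along either trajectory $\dot x_j$ and $G_j$ are within $o(1)$ of the first pair before limb $j$ is reset, and of the second pair afterwards, *whatever the other limbs have done*.

Integrating across $I_j$, we find that the two incoming limb states differ by

$$
p_j:=y_j(\tau_j+\theta_j)-x_j(\tau_j)=e_j+\theta_jv_j^-+o(m).
$$

Both states lie on $h_j=0$, and $p_j=O(m)$, so $Dh_j\,p_j=o(m)$. Here and below, $Dh_j$ and $DR_j$ are evaluated at $\bar x_j(s)$. Since $Dh_j\,v_j^-=\bar w_j\neq0$,

$$
\theta_j=-Dh_j\,e_j/\bar w_j+o(m).\tag{6}
$$

The outgoing limb states differ by $DR_j\,p_j+o(m)$, and $y$ spends time $\theta_j$ less than $x$ in its post-impact motion. Hence

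$$
\xi_j=DR_j\,(e_j+\theta_jv_j^-)-\theta_jv_j^++o(m)\quad\text{after }I_j.\tag{7}
$$

On $I_j$ we have $G_j(y_0,y_j)-G_j(x_0,x_j)=\operatorname{sgn}(\theta_j)(G_j^--G_j^+)+o(1)$. Integrating the body equation term by term therefore gives

$$
\xi_0(s+\delta)=e_0+\sum_{j\in K}\theta_j\,(G_j^--G_j^+)+o(m).\tag{8}
$$

Stopping the same integral earlier gives $\xi_0=e_0+O(\sum_j|\theta_j|)+o(m)$ throughout $W$.

This last bound and (5)–(7) give $m\le O(|e|)+o(m)$, so $m=O(|e|)$. Substituting (6) into (7) and (8), we obtain

$$
\xi(s+\delta)=\Xi_s\,e+o(|e|),\tag{9}
$$

where the linear map $\Xi_s$ depends only on $\bar x$ and $s$.

**4. Between windows.** Let $s<s'$ be consecutive times in our list, and let $J$ be the contact mode of $\bar x$ on $(s,s')$. At every time in $[s,s')$ the limbs in $J$ are in case (a), since (b) or (c) would make their contact force negative immediately afterwards. By Step 2, they are grounded at $x(s+\delta)$. By (9), applied to $x$ and $\bar x$, we also have $x(s+\delta)\to\bar x(s+\delta)$ as $x(0)\to z$.

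Continue $x$ on $[s+\delta,s'-\delta]$ by the $C^1$ vector field of mode $J$. By continuous dependence and compactness, for small $U$ the limbs outside $J$ keep $h_j>0$, and those in $J$ stay grounded with $\lambda_j\ge0$. So this continuation is the trajectory.

Any limb grounded at $\bar x(s')$ lies in $J$, since otherwise it would activate with zero velocity. Thus (H) holds at $s'$, completing the induction.

By $C^1$ dependence on initial conditions,

$$
\xi(s'-\delta)=\Phi_s\,\xi(s+\delta)+o(|\xi(s+\delta)|).\tag{10}
$$

Here $\Phi_s$ is the transition matrix over $[s,s']$ of the variational equation of mode $J$ along $\bar x$. We have used that the transition matrix over $[s+\delta,s'-\delta]$ tends to $\Phi_s$ as $\delta\to0$.

**5. Conclusion.** In the last window $K=\emptyset$. There Step 3 gives $\xi=e+o(|e|)$ at all times, and (4) gives $\dot y=v+o(1)$ with $v=\dot{\bar x}(t)$. Chaining (9) and (10), we obtain for $u,u'$ in that window

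$$
y(u')-x(u)=(u'-u)\,v+L\,\xi(0)+o\big(|u'-u|+|\xi(0)|\big),\tag{11}
$$

where $L=\Phi_{s_{k-1}}\Xi_{s_{k-1}}\cdots\Phi_{s_0}\Xi_{s_0}$.

Neither $v$ nor $L$ depends on $\delta$. So, in a chart of $[0,\infty)\times\Sigma(z)$, (11) says that $\phi$ is *strictly differentiable* at $(t,z)$: there is a linear map $\Lambda$ such that, for each $\varepsilon>0$, the map $\phi-\Lambda$ is $\varepsilon$-Lipschitz on some neighborhood of $(t,z)$.

Every nearby $(t',z')\in[0,\infty)\times\Sigma(z)$ has $\Sigma(z')=\Sigma(z)$ and satisfies the same hypotheses. Indeed, Steps 2 and 4 show that its trajectory has finitely many events, that its activations have negative velocity, and that none occurs in the last window. Being a rebound, being locally plastic, and cases (a) and (b) are open conditions. Near an instance of (c), a grounded state falls under (a), (b) or (c) according as $\lambda_j$ is positive, negative or zero, the last by (4) and continuity of $\dot\lambda_j$.

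Hence $\phi$ is strictly differentiable at every point near $(t,z)$. On a neighborhood where $\phi-\Lambda$ is $\varepsilon$-Lipschitz, each partial derivative of $\phi$ is within $\varepsilon$ of that of $\Lambda$. The derivative is therefore continuous at each of these points. $\blacksquare$
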